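\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\MR}{\mathsf{MR}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\SG}{\mathcal{G}}
\newcommand{\SF}{\mathcal{F}}
\newcommand{\SH}{\mathcal{H}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{Nested designs with near-optimal asymptotic mesh-ratio\\ in every coordinate projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pronzato and Zhigljavsky proved that the mesh-ratios of nested designs have upper limit at least 2, and that greedy packing attains this value. Greedy designs may, however, collapse when a coordinate is deleted. We show that large nested designs can approach the optimal constant in all coordinate projections at once. For every $d\ge2$ and $\varepsilon>0$, there is a sequence in $[0,1]^d$ for which each of the $2^d-1$ projections has the following properties in the maximum norm. Its interior mesh-ratio, which counts only empty balls contained in the cube, has upper limit at most $2+\varepsilon$. Its ordinary mesh-ratio has upper limit at most $4+\varepsilon$ on every sub-box. Neither 2 nor 4 can be lowered in these statements. We also obtain dimension-free asymptotic bounds for other norms. The proof is an existence proof, based on hypergraph matchings.

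\medskip
\noindent AMS subject classifications: Primary 65D17, 05B30; secondary 05C70, 52C17
\end{abstract}

\section{Introduction}

Fix a norm on $\RR^k$. For a finite design $\Yb$ and a compact set $B$, the \emph{fill distance}, \emph{separation radius} and \emph{mesh-ratio} are
\[
h_B(\Yb)=\max_{x\in B}\dist(x,\Yb),\qquad
q(\Yb)=\frac12\min_{i\ne j}\|y_i-y_j\|,\qquad
\MR_B(\Yb)=\frac{h_B(\Yb)}{q(\Yb)} .
\]
The ratio is infinite if two points coincide. For $\Yb\subset[0,1]^k$, let $h^\circ(\Yb)$ be the largest radius of an open ball that is contained in $[0,1]^k$ and misses $\Yb$. This is the maximum of the boundary-phobic criterion $D_1$ of \cite[Section~3.4]{PZ}. We call $\MR^\circ=h^\circ/q$ the \emph{interior mesh-ratio}.

A sequence $x_1,x_2,\ldots$ in $[0,1]^d$ defines nested designs $\Xb_n=\{x_1,\ldots,x_n\}$. For a non-empty set $u\subset\{1,\ldots,d\}$, we write $\Xb_n^u$ for the projection of $\Xb_n$ on the coordinates in $u$. A \emph{box} is a product of closed intervals of positive length.

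Pronzato and Zhigljavsky \cite{PZ} showed that every sequence satisfies $\limsup_n\MR(\Xb_n)\ge2$, and that greedy packing keeps the mesh-ratio at most 2 in any dimension and norm. Their result concerns the full space only. The greedy designs they describe in $[0,1]^2$ and $[0,1]^4$ contain regular grids, so all proper projections have infinite mesh-ratio. This matters in computer experiments, where inactive factors are often discarded and the ranges of the others narrowed.

For designs of fixed size, criteria that account for all projections were proposed in \cite{JGB,MJ}. He \cite{He} obtained lattice designs with separation of optimal order in all projections when $d$ is a power of two. Among nested designs, a Kronecker sequence has bounded mesh-ratio exactly when its generating vector is badly approximable \cite{DGLPS}. Schmidt's games \cite{Schmidt} give vectors all of whose subvectors are badly approximable, and hence sequences with bounded mesh-ratio in every projection. These bounds depend on $d$; the dependence of such constants on the dimension is left open in \cite{DGLPS}. Our main result shows that, asymptotically, the constants can be as good for all projections together as for a single one.

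\begin{theorem}\label{th:main}
Let $d\ge2$, and use the maximum norm.

{\rm(i)} For every $\varepsilon>0$ there is a sequence in $[0,1]^d$ such that, for all non-empty $u$ and all boxes $B\subset[0,1]^u$,
\[
\limsup_{n\to\infty}\MR^\circ(\Xb_n^u)\le2+\varepsilon,\qquad
\limsup_{n\to\infty}\MR_B(\Xb_n^u\cap B)\le4+\varepsilon .
\]

{\rm(ii)} For every sequence and every $u$, the first upper limit is at least $2$, and the second is at least $4$ for some box $B$.
\end{theorem}

If one asks only for the ordinary mesh-ratio on the whole cubes $[0,1]^u$, the best constant therefore lies in $[2,4]$ for every $d$. We do not determine it, nor whether $\varepsilon=0$ is possible in (i). The upper limits cannot be replaced by suprema over $n$; see Proposition~\ref{prop:small}.

Part (i) follows from a result that applies to any norm. For a lattice $\Lambda$, let $h(\Lambda)$ be its covering radius and $q(\Lambda)$ half its minimal distance. A \emph{tower} is a chain of lattices $\Lambda_0\subset\Lambda_1\subset\cdots$, each of index 2 in the next, with
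\[
\varrho:=\sup_{m\ge1}\,h(\Lambda_{m-1})/q(\Lambda_m)<\infty .
\]

\begin{theorem}\label{th:towers}
Let $d\ge2$ and $\delta\in(0,1)$, and choose a tower $(\Lambda_m^u)$ in $\RR^u$ for each non-empty $u$. There are a sequence in $[0,1)^d$, numbers $c_u>0$ and maps $\psi_u:\RR^u\to\RR^u$, with $\Lip(\psi_u-\mathrm{id})\le\delta$ in the maximum norm, such that the following holds for every $u$. The projected points are distinct, and for all large $n$
\[
\psi_u(c_u\Lambda^u_{m-1})\cap[0,1)^u\ \subset\ \Xb_n^u\ \subset\ \psi_u(c_u\Lambda^u_m),
\]
where $m=m(u,n)\to\infty$.
\end{theorem}

Each design point must thus occupy a lattice node in every projection, and every node must be occupied exactly once. An approximate solution does not suffice: in a grid, a single omitted node doubles the fill distance at all finer levels. We give the projections staggered deadlines, so that only one lattice has to be completed at a time. Completing it disturbs all the others, and the main step is to prove that these disturbances stay bounded.

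Section~\ref{sec:main} deduces Theorem~\ref{th:main} from Theorem~\ref{th:towers}, which is proved in Section~\ref{sec:constr}. Section~\ref{sec:norms} treats other norms.

\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

We need a local form of \cite[Theorem~1.1]{PZ}, proved by the same argument. For a cube $V$, let $q_V(\Yb)$ be half the least distance between two points of $\Yb$, at least one of which lies in $V$.

\begin{lemma}\label{L:local}
Let $y_1,y_2,\ldots$ be distinct and dense in $[0,1]^k$, and let $V\subset(0,1)^k$ be a closed cube. In any norm, $\limsup_n h_V(\Yb_n)/q_V(\Yb_n)\ge2$.
\end{lemma}

\begin{proof}
Suppose that $h_V\le r\,q_V$ for all large $n$, with $r<2$. Each further point in $V$ then multiplies $q_V$ by at most $r/2$. So $h_V$ decreases exponentially in the number $M_n$ of points of $\Yb_n$ in $V$. For large $n$, the $M_n$ balls of radius $h_V$ around these points cover the concentric cube of half the size, which gives $h_V\ge cM_n^{-1/k}$. As $M_n\to\infty$, this is a contradiction.
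\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:main}.}
(i) In each $\RR^u$, start from $\ZZ^u$ and halve the mesh of one coordinate at a time, in cyclic order. This tower has $\varrho=2$. The map $\psi_u$ of Theorem~\ref{th:towers} is a bijection that multiplies distances by factors in $[1-\delta,1+\delta]$. With $H=(1+\delta)c_uh(\Lambda^u_{m-1})$, we get
\[
h^\circ(\Xb_n^u)\le H,\qquad q(\Xb_n^u)\ge(1-\delta)c_uq(\Lambda^u_m).
\]
For large $n$, each point of $B$ lies in a cube contained in $B$ whose side is just above $2H$. Such a cube contains a design point, so $h_B(\Xb_n^u\cap B)\le2H$. It remains to take $\delta$ small.

(ii) Put $\Yb_n=\Xb_n^u$. If the projected points are not distinct or not dense, both ratios tend to infinity for $B=[0,1]^u$. Otherwise $h^\circ\ge h_V$ for large $n$, and $q\le q_V$, so Lemma~\ref{L:local} gives the first bound.

For the second, we build nested closed cubes $U_1\supset U_2\supset\cdots$ in $(0,1)^u$. Given $U_t$, apply the lemma to a cube $V$ in its interior. For some large $n=n_t\ge t$, we obtain an empty open cube $\Omega\subset U_t$ of side $2h_V$, and two design points at distance $2q_V$, with $h_V/q_V>2-1/t$.

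Since $2q_V<2h_V$, there is a vertex $z$ of $\Omega$ such that the open orthant at $z$ containing $\Omega$ also contains both points. Let $U_{t+1}\subset\Omega$ be a small cube close to $z$. For $z'\in U_{t+1}$, translate this orthant to $z'$, and let $B$ be the intersection of its closure with $[0,1]^u$. Then $B$ contains the two points, and $\dist(z',\Yb_n\cap B)\ge2h_V-\|z-z'\|_\infty$. Hence $\MR_B(\Yb_n\cap B)>4-2/t$ if $U_{t+1}$ is close enough to $z$. Finally, take $z'\in\bigcap_tU_t$ and an orientation of the orthant that occurs for infinitely many $t$. \qed

\begin{proposition}\label{prop:small}
Let $d\ge6$, $k=\lceil\log_2d\rceil$ and $n=\lfloor d/k\rfloor$. Every $n$-point design in $[0,1]^d$ has a $k$-dimensional projection with $\MR^\circ\ge(n-1)/4$ in the maximum norm.
\end{proposition}

\begin{proof}
In each coordinate, at least $(n-1)/2$ pairs of consecutive points are within $2/(n-1)$. Some pair is therefore this close in at least $d/n\ge k$ coordinates. On $k$ of these coordinates, $q\le1/(n-1)$. Also $h^\circ\ge1/4$, because $n<2^k$.
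\end{proof}

\section{Construction of the sequence}\label{sec:constr}

This section proves Theorem~\ref{th:towers}. We write $|\cdot|$ for the maximum norm, and put
\[
T=2^d-1,\qquad\theta=1/d^2,\qquad\gamma=2^{-a}/(24T).
\]
The integer $a$ depends only on $d$; it satisfies $2^a\ge12T^2$ and is fixed in Section~\ref{S:stab}. The construction starts at a large perfect square $j_0$, which is chosen last. The symbol $o(1)$ denotes a quantity that becomes uniformly small for $j\ge j_0$ as $j_0$ grows. Until Section~\ref{S:stab}, constants $C,c$ may depend on $d$, $a$ and the towers.

\subsection{Levels, cells and sites}\label{S:sites}

Let $u_0,u_1,\ldots$ run through the non-empty subsets of $\{1,\ldots,d\}$ with period $T$, and write $i\equiv j$ when $u_i=u_j$. Put
\[
k_j=\#u_j,\qquad N_j=2^{j/T},\qquad s_j=N_j^{-1/k_j}.
\]
When all indices are within a bounded distance of $j$, we write $N$ for $N_j$. After rescaling, the towers become lattices $\Gamma_j\subset\RR^{u_j}$ with $N_j$ points per unit volume, and $\Gamma_j$ has index 2 in $\Gamma_{j+T}$. As $\varrho<\infty$, both $h(\Gamma_j)$ and $q(\Gamma_j)$ are of order $s_j$. Put $\Gamma_j^-=\Gamma_{j-T}$ if $j\ge j_0+T$, and $\Gamma_j^-=\emptyset$ otherwise. For $j\ge j_0$, the \emph{nodes of level $j$} are the elements of $\Gamma_j^+=\Gamma_j\setminus\Gamma_j^-$.

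\paragraph{Cells.} With $t=\lfloor\sqrt j\rfloor$, let $\tau_j=2^{-\lceil t^2/(k_jT)\rceil-6t}$. Then
\[
N^{-o(1)}s_j\le\tau_j\le2^{-5t}s_j .
\]
A \emph{$j$-cell} is a half-open dyadic cube of side $\tau_j$ in $[0,1)^{u_j}$, which we identify with its preimage in $[0,1)^d$. These cells form a partition $\SG_j$ of $[0,1)^d$ into boxes. Let $\Pi_j$ be the operator that averages over each of them. The operators $\Pi_j$ commute, and $\Pi_i\Pi_j$ averages over the boxes whose side in each coordinate is the larger of the two. Moreover, $\Pi_{j+T}=\Pi_j$ unless $(j,j+T]$ contains a perfect square.

A level $l$ is \emph{free} for a partition into congruent boxes if the boxes have side at least $N^\theta s_l$ in some coordinate belonging to $u_l$. We shall often use the following fact:
\begin{equation}\label{eq:free}
\text{if $l\not\equiv i$ and $|l-i|\le4T$, then $l$ is free for $\SG_i$.}
\end{equation}
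Indeed, either $u_l\not\subset u_i$, and the relevant side is 1, or $k_l<k_i$, and then $1/k_l-1/k_i>\theta$.

\paragraph{Deformation.} For $j\ge j_0/2$ and $z\in\ZZ^{u_j}$, let $\xi_{j,z}$ be independent and uniform in $[-1,1]^{u_j}$. With $\phi(y)=\prod_i(1-|y_i|)_+$, define
\[
b_j(y)=\min\{s_j,\dist(y,\Gamma_j^-)\},\qquad
J_j(y)=j^{-2}b_j(y)\sum_z\phi(y/s_j-z)\,\xi_{j,z}.
\]
Then $|J_j|\le j^{-2}b_j$ and $\Lip J_j\le Cj^{-2}$. A node $\sigma$ of level $l$ receives the position
\[
y_\sigma=\sigma+\sum_{j\equiv l,\ j\le l}J_j(\sigma)+\sum_{j\equiv l,\ j_0\le j<l}E_j(\sigma),
\]
where the corrections $E_j$ are defined next. The node is a \emph{site} if $y_\sigma\in[0,1)^{u_l}$, and its \emph{cell} is the $l$-cell containing $y_\sigma$.

Every site $\sigma$ of level $j$ will be taken by one design point, whose projection $x_\sigma$ lies in the cell of $\sigma$. We put
\[
E_j(y)=\sum_{\sigma\text{ site of level }j}(x_\sigma-y_\sigma)\,(1-|y-\sigma|/r_j)_+,\qquad r_j=2^{-3\sqrt j}s_j .
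\]
The terms have disjoint supports, so $\Lip E_j\le\tau_j/r_j\le8\cdot4^{-t}$. These narrow corrections act only after a delay:
\begin{equation}\label{eq:delay}
E_j=0\ \text{ on }\Gamma_l\setminus\Gamma_j^+\quad\text{if } l\equiv j \text{ and } j\le l\le j+2T\sqrt j .
\end{equation}
Define $\psi_u=\mathrm{id}+\sum_{u_j=u}J_j+\sum_{u_j=u}E_j$. The Lipschitz constants of all the terms add up to $o(1)$. In particular, distinct sites of one level have distinct cells. The terms $J_j,E_j$ with $j>l$ vanish on $\Gamma_l$. Therefore $\psi_u(\sigma)=x_\sigma$ if $\sigma$ is a site, and $\psi_u(\sigma)=y_\sigma\notin[0,1)^u$ for the other nodes.

\paragraph{Stages.} Stage $j\ge j_0$ appends finitely many points, in any order. Each point takes one site from each of the $T$ levels $j,\ldots,j+T-1$, and lies in the cells of these sites. No site is taken twice, and stage $j$ takes all the sites of level $j$ that remain.

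If every stage can be carried out, Theorem~\ref{th:towers} follows. Indeed, the projection on $u=u_j$ equals $\psi_u(\Gamma_j)\cap[0,1)^u$ after stage $j$, and it stays inside $\psi_u(\Gamma_{j+T})$ during the next $T$ stages.

Stage $j$ will be selected by a deterministic rule that looks only at levels below $j+2T$. By \eqref{eq:delay}, their sites are already determined. If the rule fails, we stop and set $E_i=0$ for $i\ge j$. Thus all sites are defined in any case, and $E_j$ is a measurable function of the $\xi_{i,z}$ with $i<j+2T$.

\subsection{Distribution of the sites}

For $S\subset\Gamma_l^+$, let $w_S$ be $\tau_l^{-k_l}$ times the indicator of the union of the cells of the sites in $S$. A \emph{piece} of level $l$ is a non-empty union $P\subset\Gamma_l^+$ of cosets of $\Gamma_{l-aT}$. Its number $\nu(P)$ of points per unit volume is a multiple of $2^{-a}N_l$. We put $W_P=w_P/\nu(P)$, so that $0\le W_P\le N^{o(1)}$. For a family $F$ of pieces, $W_F=\prod_{P\in F}W_P$.

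Operator norms on $L^\infty$ and $L^2$ of $[0,1)^d$ are written $\|\cdot\|_\infty$ and $\|\cdot\|_2$. An operator is \emph{negligible} if it equals $D+D'$ with
\[
\|D\|_\infty\le\gamma,\qquad\|D'\|_\infty\le5,\qquad\|D'\|_2\le N^{-\theta/13}.
\]

\begin{lemma}\label{L:random}
With positive probability, the following holds for all $j\ge j_0$. Let $F$ be a family of pieces with pairwise non-congruent levels, none congruent to $l$. Assume that these levels and $i,i',l$ are at least $j_0$ and within $2T$ of $j$.
\begin{enumerate}
\item[\rm(a)] $|\Pi_lW_F-1|\le\gamma$ everywhere.
\item[\rm(b)] If $P$ is a piece of level $i\not\equiv l$, and no level in $F$ is congruent to $i$, then $g\mapsto\Pi_l[(W_F-1)W_P\,\Pi_ig]$ is negligible.
\item[\rm(c)] If $i\not\equiv i'$, then $g\mapsto\Pi_l[(W_F-1)\,\Pi_i\Pi_{i'}g]$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $j^*=j-\lceil T\sqrt j\rceil$, and condition on the $\sigma$-field $\SF$ generated by the $\xi_{r,z}$ with $r\le j^*$. By \eqref{eq:delay}, every correction $E_r$ that affects a level within $2T$ of $j$ has $r+2T\le j^*$, and so is $\SF$-measurable. Consequently, pieces of non-congruent levels are conditionally independent. Write $\rho_P=\mathbb E[W_P|\SF]$ and $\rho_F=\prod_{P\in F}\rho_P=\mathbb E[W_F|\SF]$.

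\emph{Step 1: expectations.} Let $P$ have level $p$, and put $u=u_p$, $k=k_p$. Let $m$ be the first index above $j^*$ with $m\equiv p$, and put $H=s_m$. Then $c\,2^{\sqrt j/d}s_p\le H\le N^{o(1)}s_p$. For $\sigma\in P$,
\[
y_\sigma=\chi(\sigma)+\sum_{r\equiv p,\ m\le r\le p}J_r(\sigma),
\]
where $\chi$ is $\SF$-measurable and $\Lip(\chi-\mathrm{id})=o(1)$. The sum has $O(\sqrt j)$ terms, so it is at most $Cj^{-3/2}b_m(\sigma)$ in norm. The function $\rho_P$ is the cell average of $\lambda=\nu(P)^{-1}\sum_{\sigma\in P}\lambda_\sigma$, where $\lambda_\sigma$ is the conditional density of $y_\sigma$.

First fix all the variables except the $\xi_{p,z}$. Only boundedly many nodes can then reach a given point. Each has $b_p(\sigma)\ge cs_p$, and hence density at most $C(j^2/s_p)^k$. Thus $\rho_P\le Cj^{2d}$.

Next let $x\in\RR^u$ and $y=\chi^{-1}(x)$, and suppose that $b_m(y)\ge j^3s_p$. Choose $z$ with $\phi(y/H-z)\ge2^{-k}$, and fix all the variables except $\xi=\xi_{m,z}$. Then
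\[
y_\sigma=\chi'(\sigma)+\beta(\sigma)\xi,\qquad\beta(\cdot)=m^{-2}b_m(\cdot)\,\phi(\cdot/H-z),
\]
with $\Lip(\chi'-\mathrm{id})=o(1)$. The density of $y_\sigma$ at $x$ is now $(2\beta(\sigma))^{-k}$ if $|\chi'(\sigma)-x|\le\beta(\sigma)$, and zero otherwise.

Any node with $|\chi'(\sigma)-x|\le\max\{\beta(\sigma),\beta(y)\}$ satisfies $|\sigma-y|\le Cj^{-3/2}b_m(y)$, and therefore $\beta(\sigma)=(1+o(1))\beta(y)$. Also $\beta(y)\ge cjs_p$, while $P$ is periodic with a fundamental domain of diameter at most $Cs_p$. So the number of contributing nodes is $(1+o(1))\nu(P)(2\beta(y))^k$, and $\lambda(x)=1+o(1)$.

It follows that $\rho_P=1+o(1)$ outside the $Cj^3s_p$-neighbourhood of $\chi(\Gamma_m^-)$. The latter set is $cH$-separated. Its neighbourhood therefore occupies at most a fraction $Cj^3s_p/H\le Cj^32^{-\sqrt j/d}$ of any segment of length at least $H$ parallel to an axis. Using \eqref{eq:free} and the bound $Cj^{2d}$, we obtain
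\begin{equation}\label{eq:mean}
\Pi_l|\rho_F-1|=o(1)\qquad\text{and, in case (b),}\qquad\Pi_l\big[\rho_P\,|\rho_F-1|\big]=o(1).
\end{equation}

\emph{Step 2: concentration.} The value $W_P(x)$ depends only on the variables $\xi_{r,z}$ with $r\equiv p$, $m\le r\le p$ and $|\chi(s_rz)-x_u|\le CH$. There are $N^{o(1)}$ of them. If $p$ is free for a partition, one variable can affect $W_P$ on at most a fraction $N^{-\theta+o(1)}$ of any of its boxes.

Consider the average over such a box of a product of functions $W_P$ and an $\SF$-measurable factor bounded by $N^{o(1)}$. Its bounded differences have maximum at most $N^{-\theta+o(1)}$ and sum at most $N^{o(1)}$. By McDiarmid's inequality \cite{McD}, it is within $N^{-\theta/3}/2$ of its conditional mean, except with probability $\exp(-N^{\theta/3-o(1)})$. With \eqref{eq:mean}, this proves (a).

In (b), let $D$ and $D'$ be obtained by replacing $W_F-1$ by $\rho_F-1$ and by $Y=W_F-\rho_F$, respectively. Do the same in (c). The concentration bound and \eqref{eq:mean} give $\|D\|_\infty\le\gamma$. Part (a) gives $\|D+D'\|_\infty\le2+2\gamma$, so $\|D'\|_\infty\le5$.

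\emph{Step 3: the $L^2$ bound.} We count 4-cycles, as for quasi-random graphs \cite{CGW}. Let $\Pi$ denote $\Pi_i$ in case (b) and $\Pi_i\Pi_{i'}$ in case (c). All levels in $F$ are free for the partition of $\Pi$ and for $\SG_l$. In case (b), $W_P\Pi g$ is fixed by $\Pi$ and $W_P\le N^{o(1)}$. It therefore suffices to prove
\[
\|\Pi_lY\Pi\|_2\le N^{-\theta/12}.
\]
This operator is block diagonal, with one block for each box $K$ of the partition of $\Pi\Pi_l$. Inside $K$, choose boxes $I,I'$ of the partition of $\Pi$ and boxes $L,L'$ of $\SG_l$, uniformly and independently. Then choose $z_1,\ldots,z_4$ uniformly and independently in $I\cap L$, $I'\cap L$, $I\cap L'$ and $I'\cap L'$. The fourth power of the norm of the block is at most the sum of the fourth powers of its singular values. That sum is the average $S_K$ of $Y(z_1)Y(z_2)Y(z_3)Y(z_4)$ over these choices.

Given $L$, the points $z_1,z_2$ are independent and uniform in $L$. The same holds for $z_1,z_3$ in $I$, and for $z_1,z_4$ in $K$. By freeness, outside a set of choices of measure $N^{-\theta+o(1)}$, the value $Y(z_1)$ depends on variables disjoint from those governing the other three values. It has conditional mean zero, so $\mathbb E[S_K|\SF]\le N^{-\theta+o(1)}$. Each $z_r$ is uniform in $K$, so the bounded differences of $S_K$ obey the estimates of Step~2. Hence $S_K\le N^{-\theta/3}$, except with probability $\exp(-N^{\theta/3-o(1)})$.

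For each $j$ there are boundedly many families and $N^{O(1)}$ boxes. The sum of all the failure probabilities over $j\ge j_0$ is thus less than 1.
\end{proof}

From now on we work on the event of Lemma~\ref{L:random}.

\subsection{One stage}

We use two results from combinatorics.

\medskip\noindent
\textbf{Theorem A} (Ehard, Glock and Joos \cite[Theorem~1.2]{EGJ}).
\emph{Let $\eta\in(0,1)$, $T\ge2$ and $\epsilon=\eta/(50T^2)$, and let $\Delta$ be large enough. Let a $T$-uniform hypergraph have degrees at most $\Delta$, codegrees at most $\Delta^{1-\eta}$, and edge set $E$ of size at most $\exp(\Delta^{\epsilon^2})$. Consider at most $\exp(\Delta^{\epsilon^2})$ non-negative weights $\omega$ on $E$, each with $\omega(E)\ge\Delta^{1+\eta}\max\omega$. Then some matching $\mathcal M$ satisfies $\omega(\mathcal M)=(1\pm\Delta^{-\epsilon})\,\omega(E)/\Delta$ for all of them.}

\medskip\noindent
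\textbf{Theorem B} (Haxell \cite{Haxell}).
\emph{If the vertices of a graph with degrees at most $\Delta$ are partitioned into classes of size at least $2\Delta$, then some independent set meets every class.}

\medskip
Completing a matching from reserved vertices is a standard device; see for instance \cite{DP}. The intended numbers of points in the stages are $\mu_{j_0}=N_{j_0}$ and $\mu_j=N_j-N_{j-1}$ for $j>j_0$. They satisfy
\begin{equation}\label{eq:mass}
\mu_j\ge\frac{N_j}{2T},\qquad\nu(\Gamma_l^+)=\sum_{j\ge j_0,\ l-T<j\le l}\mu_j .
\end{equation}
For $j_0\le j<l<j+T$, choose a piece $P_{j,l}$ and a reserve piece $R_{j,l}$, both of level $l$, with
\[
\frac{N_l}{4T^2}\le\nu(P_{j,l})-\mu_j\le\frac{N_l}{3T^2},\qquad\nu(R_{j,l})=2^{-a}N_l .
\]
By \eqref{eq:mass} and $2^a\ge12T^2$, all the pieces of one level can be taken disjoint. Stage $j$ will use sites of level $l$ from these two pieces only.

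Let $Q_j$ be the set of sites of level $j$ that remain when stage $j$ begins. For $j<l<j+T$, put
\[
W_{j,l}=W_{P_{j,l}},\qquad Z_{j,l}=\prod_{j<p<j+T,\ p\ne l}W_{j,p},\qquad
G_{j,l}=\Pi_l[w_{Q_j}Z_{j,l}],\qquad e_{j,l}=G_{j,l}-\mu_j .
\]
The function $G_{j,l}$ measures the demand that $Q_j$ places on level $l$.

\begin{lemma}\label{L:stage}
Suppose that $|e_{j,l}|\le N_j/(4T^2)$ everywhere, for all $l$. Then stage $j$ can be carried out so that the sets $U_{j,l}\subset P_{j,l}\cup R_{j,l}$ of sites that it takes satisfy
\begin{equation}\label{eq:round}
\big|\Pi_{l'}\big[(w_{U_{j,l}}-W_{j,l}G_{j,l})\,Z_{l,l'}\big]\big|\le3\cdot2^{-a}N_l
\end{equation}
for all $j<l<j+T$ and $l<l'<l+T$.
\end{lemma}

\begin{proof}
Call the boxes of the common refinement of $\SG_j,\ldots,\SG_{j+T-1}$ \emph{atoms}. They are the products of the one-dimensional cells, and have volume $v=N^{-d+o(1)}$.

The vertices of a hypergraph $\SH$ are the sites in $Q_j$ and in the pieces $P_{j,l}$. An atom defines an edge if it lies in the cell of a site from each of these $T$ sets. Different atoms define different edges. Put
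\[
\kappa=v^{-1}\tau_j^{k_j}\prod_l\nu(P_{j,l})\,\tau_l^{k_l}=N^{d-1+o(1)} .
\]
The number of edges inside a union of atoms is $\kappa$ times the integral of $w_{Q_j}\prod_lW_{j,l}$ over it. By Lemma~\ref{L:random}(a), sites in $Q_j$ have degree $(1\pm\gamma)\kappa$. A site in $P_{j,l}$ has degree $\kappa G_{j,l}/\nu(P_{j,l})$, with $G_{j,l}$ evaluated on its cell. By hypothesis, this lies in $[\kappa/(8T),\kappa]$. By \eqref{eq:free}, two cells of different levels share at most $\kappa N^{-\theta+o(1)}$ atoms, which bounds the codegrees.

Define $\SH'$ and $\kappa'\ge2^{-aT}\kappa$ in the same way, with $R_{j,l}$ in place of $P_{j,l}$. In $\SH'$, sites of $Q_j$ have degree $(1\pm\gamma)\kappa'$. Since $w_{Q_j}\le w_{\Gamma_j^+}$, Lemma~\ref{L:random}(a) also shows that reserve sites have degree at most $2^{a+1}\kappa'$.

Apply Theorem~A to $\SH$ with $\Delta=(1+\gamma)\kappa$, $\eta=\theta/(2d)$, and two kinds of weights.
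\begin{enumerate}
\item For each reserve site $\sigma'$ of degree above $\gamma\kappa'$ in $\SH'$, give an edge the weight equal to the codegree in $\SH'$ of $\sigma'$ and the $Q_j$-vertex of the edge.
\item For each $l,l'$ as in \eqref{eq:round} and each $l'$-cell, give an edge the value on this cell of $\Pi_{l'}[w_{\{\sigma\}}Z_{l,l'}]$, where $\sigma$ is its vertex of level $l$.
\end{enumerate}
A weight of the first kind has total at least $c\kappa^2$ and maximum at most $\kappa N^{-\theta+o(1)}$. A weight of the second kind has total $\kappa\,\Pi_{l'}[W_{j,l}G_{j,l}Z_{l,l'}]\ge c\kappa N$ by Lemma~\ref{L:random}(a), and maximum at most $N^{1-\theta+o(1)}$ by \eqref{eq:free}. There are $N^{O(1)}$ weights and edges, so the theorem applies. Let $\mathcal M$ be the matching it gives.

Keep only those edges of $\SH'$ whose $Q_j$-vertex is missed by $\mathcal M$. The first weights show that a reserve site of degree above $\gamma\kappa'$ keeps at most a fraction $3\gamma$ of its edges. Hence every reserve site now has degree at most $6\cdot2^a\gamma\kappa'=\kappa'/(4T)$. Group the kept edges by their $Q_j$-vertex, and join two of them if they share a reserve site. The classes have size at least $\kappa'/2$, and the degrees are at most $\kappa'/4$. Theorem~B thus provides disjoint edges of $\SH'$ covering the rest of $Q_j$.

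The points of stage $j$ are the centres of all the selected atoms. By the second weights, the contribution of $\mathcal M$ to $\Pi_{l'}[w_{U_{j,l}}Z_{l,l'}]$ is $(1\pm2\gamma)\Pi_{l'}[W_{j,l}G_{j,l}Z_{l,l'}]$. The last average is at most $2N_l$. The reserve contributes at most $(1+\gamma)2^{-a}N_l$, by Lemma~\ref{L:random}(a). This gives \eqref{eq:round}.
\end{proof}

The deterministic rule of Section~\ref{S:sites} takes the first set of atoms, in a fixed enumeration, that has the properties stated in Lemma~\ref{L:stage}.

\subsection{Stability}\label{S:stab}

The set $Q_l$ consists of the sites of level $l$ outside the sets $U_{j,l}$. By \eqref{eq:mass}, \eqref{eq:round} and Lemma~\ref{L:random}(a), as long as the stages before $l$ have succeeded,
\begin{equation}\label{eq:rec}
e_{l,l'}=-\sum_{l-T<j<l}A_{j,l,l'}\,e_{j,l}+\zeta_{l,l'},\qquad|\zeta_{l,l'}|\le4T\,2^{-a}N_l .
\end{equation}
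Here $A_{j,l,l'}\,g=\Pi_{l'}[W_{j,l}Z_{l,l'}\,g]$, and terms with $j<j_0$ are zero. We have $\|A_{j,l,l'}\|_\infty\le1+\gamma$. This alone would let the errors grow much faster than $N_l$, so we must exploit cancellation.

\begin{lemma}\label{L:periodic}
Let $(\Pi_l)$ be commuting projections with $\Pi_{l+T}=\Pi_l$. If $f_l=-\Pi_l\sum_{l-T<i<l}f_i$ for $l\ge l_0$, then $f_l=f_{l-T}$ for $l\ge l_0+2T$.
\end{lemma}

\begin{proof}
We may work in a joint eigenspace, where each $\Pi_l$ is 0 or 1. Call $l$ active if $\Pi_l=1$. For $l\ge l_0$, inactive indices have $f_l=0$, and active ones have $\sum_{l-T<i\le l}f_i=0$. Let $l\ge l_0+2T$ be active, and subtract the latter identity for the preceding active index from the identity for $l$. What remains is $f_l-f_{l-T}=0$.
\end{proof}

\begin{lemma}\label{L:stable}
There is a constant $C_*$, depending only on $d$, such that solutions of \eqref{eq:rec} satisfy $|e_{l,l'}|\le C_*2^{-a}N_l$, provided that $a$ is large in terms of $d$ and $j_0$ is large enough.
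\end{lemma}

\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ depend only on $d$. The \emph{state} at time $j$ is the vector of functions $e_{i,l}/N_j$, with $j-T<i\le j$ and $i<l<i+T$. Its $L^\infty$ and $L^2$ norms are the maxima over its components. Put $L=(4T+3)T$, and let $\Phi_j$ map the state at time $j\ge j_0+T$ to the state at time $j+L$ when $\zeta=0$.

\emph{Step 1: one window.} Assume that $(j,j+L+T]$ contains no perfect square. With $\zeta=0$ and $l>j$, iteration of \eqref{eq:rec} gives
\[
e_{l,l'}=\sum(-1)^pA_{i_{p-1},i_p,l'}\cdots A_{i_1,i_2,i_3}\,A_{i_0,i_1,i_2}\,e_{i_0,i_1}.
\]
The sum is over chains $i_0\le j<i_1<\cdots<i_p=l$ with consecutive differences below $T$, and $i_{p+1}=l'$.

Lemma~\ref{L:random}(b) allows us to replace the rightmost operator by $g\mapsto\Pi_{i_2}[W_{i_0,i_1}\Pi_{i_1}g]$, with a negligible error. This operator has $L^\infty$ norm at most 2, and its output is fixed by $\Pi_{i_2}\Pi_{i_1}$. On such functions, Lemma~\ref{L:random}(c) allows us to replace the next operator by $\Pi_{i_3}$. The new output is fixed by $\Pi_{i_3}\Pi_{i_2}$, and we continue in the same way. All the operators involved have $L^\infty$ norm $O(1)$ and $L^2$ norm $N^{o(1)}$, and there are $O(1)$ chains. Therefore
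\[
\Phi_j=\Phi_j^0+D_j+D_j',\qquad
\|D_j\|_\infty\le C\gamma,\quad\|D_j'\|_\infty\le C,\quad\|D_j'\|_2\le N^{-\theta/13+o(1)},
\]
and $\Phi_j^0$, $D_j$ have $L^2$ norm at most $N^{o(1)}$. Here $\Phi_j^0$ is obtained by replacing $e_{l,l'}$ by $\Pi_{l'}f_l$, where
\[
f_l=\sum(-1)^p\,\Pi_{i_p}\cdots\Pi_{i_1}(W_{i_0,i_1}e_{i_0,i_1}).
\]

For $l\ge j+T$, all chains have $p\ge2$, so $f_l=-\Pi_l\sum_{l-T<i<l}f_i$. By Lemma~\ref{L:periodic}, every function $\Pi_{l'}f_l$ in the window equals one with $l<j+3T$. Such a function is a sum over at most $2^{4T}$ chains, each contributing at most $2\max|e_{i_0,i_1}|$. Since $N_{j+L}=2^{4T+3}N_j$, we conclude that $\|\Phi_j^0\|_\infty\le1/4$. For large $a$, it follows that $\|\Phi_j^0+D_j\|_\infty\le1/2$.

\emph{Step 2: several windows.} Let $M=rL$, and assume that $(j,j+M+T]$ contains no perfect square. Expand $\Phi_{j+(r-1)L}\cdots\Phi_j$, writing each factor as $(\Phi^0+D)+D'$.

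A term with at least $13d^3$ factors $D'$ has $L^2$ norm at most $N^{-d+o(1)}$. Its outputs are constant on cubes of side $N^{-1-o(1)}$, and for such functions the $L^\infty$ norm is at most $N^{d/2+o(1)}$ times the $L^2$ norm. The term therefore has $L^\infty$ norm $o(1)$. The other terms contribute at most
\[
\sum_{i<13d^3}\binom ri\,C^i\,2^{-(r-i)} .
\]
Fix $r$, depending only on $d$, so that this is at most $1/4$. The product then has $L^\infty$ norm at most $1/2$.

\emph{Step 3: all times.} Let $t_j$ be $2^a$ times the $L^\infty$ norm of the state at time $j$. Then $t_{j_0-1}=0$, and \eqref{eq:rec} gives $t_{j+1}\le2Tt_j+4T$. Split time into blocks $(j,j+M]$, starting from $j=j_0-1$. Throughout any block, $t$ is at most $C(t_j+1)$. Call the block regular if $(j,j+M+T]$ contains no perfect square. In that case Step~2 and linearity give
\[
t_{j+M}\le t_j/2+C .
\]
Irregular blocks occur in groups of at most two, and the number of regular blocks between two groups is as large as we wish when $j_0$ is large. Hence $t_j$ is bounded by a constant depending only on $d$.
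\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:towers}.}
Take $a$ large enough for Lemma~\ref{L:stable}, with $C_*2^{-a}\le1/(4T^2)$. Then take $j_0$ large enough for all the preceding estimates and for $\Lip(\psi_u-\mathrm{id})\le\delta$. Fix an outcome in the event of Lemma~\ref{L:random}.

Suppose that the stages before $l$ have succeeded. Then \eqref{eq:rec} holds up to $l$; extend this solution by setting $\zeta=0$ afterwards. Lemma~\ref{L:stable} gives the hypothesis of Lemma~\ref{L:stage}, so stage $l$ succeeds too. By induction all stages succeed, and the theorem follows as explained in Section~\ref{S:sites}. \qed

\section{Other norms}\label{sec:norms}

\begin{corollary}\label{cor:norms}
Let $d\ge2$ and $\varepsilon>0$, and choose a norm on each $\RR^u$. There is a sequence in $[0,1]^d$ such that, for every $u$ of size $k\ge1$,
\[
2\le\limsup_{n\to\infty}\MR^\circ(\Xb_n^u)\le\varrho_u+\varepsilon .
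\]
Here $\varrho_u=2$ for the maximum norm, and for the Euclidean norm when $k\in\{1,2,4,8,24\}$. For any norm, $\varrho_u\le\min\{4,\,2+C(\log k)/k\}$ with an absolute constant $C$.
\end{corollary}

\begin{proof}
The lower bound follows from Lemma~\ref{L:local}. For the upper bound, by Theorem~\ref{th:towers} it suffices to find towers with $\varrho\le\varrho_u$. The maximum norm, and with it the case $k=1$, was treated in Section~\ref{sec:main}.

In the Euclidean norm, the lattices $\ZZ^2$, $D_4$, $E_8$ and the Leech lattice satisfy $h=\sqrt2\,q$. Each has an isometry $\iota$ with $\iota^2=-1$; see \cite{CS}. Since $1+\iota$ is a similarity of ratio $\sqrt2$, the lattices $(1+\iota)^{-t}\Lambda$ are nested, and the covering radius of each is the minimal distance of the next. Inserting intermediate lattices of index 2 gives $\varrho=2$.

For the bound 4, we use Rogers' greedy argument \cite{Rogers} with index 2, as in \cite{GMR}. Given $\Lambda$, let $z\in\frac12\Lambda$ be farthest from $\Lambda$, and pass to $\Lambda\cup(z+\Lambda)$. The inequality $h(\Lambda)\le h(\frac12\Lambda)+\dist(z,\Lambda)$ gives $\dist(z,\Lambda)\ge h(\Lambda)/2$. By induction, $q(\Lambda_m)\ge\min\{q(\Lambda_0),h(\Lambda_{m-1})/4\}$. As $q(\Lambda_m)\to0$, discarding the first terms leaves a tower with $\varrho\le4$.

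For large $k$, we follow the proof of \cite[Corollary~1.6]{ORW}. Take a Haar-random lattice $\Lambda_0$ and a uniformly random chain $\Lambda_0\subset\cdots\subset\Lambda_k=\frac12\Lambda_0$ with steps of index 2. Continue by $\Lambda_{m+k}=\frac12\Lambda_m$. Rescaled to covolume 1, each member is Haar-random \cite[Proposition~2.1]{ORW}.

By \cite[Theorem~1.2]{ORW}, there are absolute constants $c,c'>0$ such that the translates of a given convex body of volume $ck^3$ by such a lattice cover $\RR^k$, except with probability $O(e^{-c'k})$. By Siegel's mean value theorem \cite{Siegel}, a given body of volume $1/(2k)$ contains a non-zero lattice point with probability at most $1/(2k)$. Apply these facts to balls of two norms, whose unit balls have volumes $V$ and $V'$. A union bound over the $k$ shapes gives a tower with
\begin{equation}\label{eq:two}
h(\Lambda_{m-1})/q'(\Lambda_m)\le2\,(4ck^4\,V'/V)^{1/k}\qquad\text{for all }m,
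\end{equation}
where $h$ refers to the first norm and $q'$ to the second. When the norms agree, this is $2+O((\log k)/k)$. The bound 4 covers the remaining values of $k$.
\end{proof}

\begin{corollary}
There is an absolute constant $C$ with the following property. For every $d\ge2$, one sequence in $[0,1]^d$ satisfies $\limsup_n\MR_B(\Xb_n^u\cap B)\le C$ for all $u$, all boxes $B\subset[0,1]^u$ and all $\ell_p$ norms, $1\le p\le\infty$.
\end{corollary}

\begin{proof}
Use \eqref{eq:two} with the $\ell_\infty$ and $\ell_1$ norms, for which $V'/V=1/k!$. The resulting towers satisfy $h_\infty(\Lambda_{m-1})\le(C'/k)\,q_1(\Lambda_m)$, where subscripts indicate the norm. For the finitely many small $k$, any fixed tower satisfies this after enlarging $C'$. Now $h_p\le k^{1/p}h_\infty$ and $q_p\ge k^{1/p-1}q_1$. As in Section~\ref{sec:main}, restriction to a box at most doubles $h_\infty$. Theorem~\ref{th:towers} with small $\delta$ gives the result with $C=2C'+1$.
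\end{proof}

\end{document}
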